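# Two Programs, the Same Observations? – Deciding the Equivalence of Guarded Acyclic Probabilistic Logic Programs with Hidden Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that it is decidable whether two acyclic, guarded, constant-free probabilistic logic programs with rational probabilities induce the same distribution of their observed predicates on every database. Guardedness asks that the variables of each head, negative literal, inequality and probabilistic clause lie in one positive body atom. The programs may have hidden predicates of any arity, arbitrary joins in deterministic clauses, and recursion along acyclic database relations. Faithfulness is not needed. If the probabilities are unspecified, we compute the set of all parameters at which the two programs are equivalent. If the clauses are also connected, one computable database decides whether two such program structures induce the same sets of distributions on all databases. The proofs rest on a complete invariant, the signed identifier. In contrast, unguarded inequalities make equivalence undecidable even without recursion or further negation.

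**Keywords:** Probabilistic Logic Programming; Program Equivalence; Hidden Predicates; Guarded Negation; Homomorphism Counting

## 1 Introduction

Observations cannot choose between two causal hypotheses that predict the same distribution in every situation. When the hypotheses are probabilistic logic programs, the situations are infinitely many databases, and the programs may refer to causes that nobody has measured.

**Example 1** *A database records mothers and fathers, and we observe who is wealthy. Two hypotheses share the following clauses, in which `heads`, `m` and `f` are hidden:*

```
wealth(X) : _.
heads(X) : _.
m(Y) :- mother(X,Y), wealth(X).
f(Y) :- father(X,Y), wealth(X).
```

*According to $\mathbf P_1$, a coin selects the parent from whom a child inherits:*

```
wealth(Y) :- heads(Y), m(Y).
wealth(Y) :- \+heads(Y), f(Y).
```

*According to $\mathbf P_2$, the coin decides whether one wealthy parent suffices:*

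```
wealth(Y) :- m(Y), f(Y).
wealth(Y) :- heads(Y), m(Y).
wealth(Y) :- heads(Y), f(Y).
```

*The mechanisms differ. Yet with a fair coin, both let a child with $k$ wealthy parents inherit with probability $k/2$. Given equal base rates, no observation of wealth separates them.*

Rückschloß and Weitkämper [RW] ask when two program structures, that is, programs with unspecified probabilities, induce the same set of distributions. Their Pearl identifier gives a necessary condition, assuming faithfulness and that all random atoms are observed. Wurm et al. [WRW26] derive rules for orienting causal edges under the same two assumptions. These methods inspect ground graphs, which coincide in Example 1 whether or not the coin is fair. For generative Datalog, Bárány et al. [Bá17] give a sufficient condition for equivalence that is decidable on a syntactic class.

Without probabilities the boundary is well understood. Equivalence is undecidable for Datalog [Sh93], but decidable for non-recursive definite programs [SY80] and under guarded negation [BCO12]. Here we decide equivalence for acyclic probabilistic programs with guarded negation and guarded probabilistic clauses. To our knowledge, this was open even for non-recursive definite programs whose probabilistic facts are attached to database rows. We also show that unguarded inequalities make this special case undecidable, although its deterministic counterpart remains decidable [Kl88].

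The main idea is to evaluate programs on *complexes*, which generalize databases by allowing several copies of a tuple. Every complex is the quotient of a suitable database by a $p$-group. Counting modulo $p$ then shows that programs which agree on all databases agree on all complexes. There, probabilities are weighted homomorphism counts into a finite object, and we prove that these counts determine the object up to explicit reductions. Ramsey's theorem turns this into a finite test.

Several tools have precedents. Negative weights are used for noisy gates in [DG03] and for quantifiers in [VMD14]. Our isomorphism theorem extends the line of [Lo67, FLS07, CG21, Yo22] from states of individuals to signed states of tuples, using the gluing idea of [FLS07]. Its reductions resemble those for exchangeable arrays [Ka05]. Splitting clauses along trees and passing to locally acyclic covers come from [Ot12, BGO14]. We obtain covers with a $p$-group action from the tree-like geometry of free pro-$p$ groups [RZ94, AS04]. Cancelling homomorphisms modulo $p$ appears in [FJ15], and the undecidability proof adapts the parity construction of [CFI92].

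## 2 Preliminaries

We follow the framework of [RW], adding hidden predicates and deterministic clauses about random atoms. Vocabularies are finite, relational and single-sorted, and they have no constants. Predicates are **external**, **internal** or **random**. Some random predicates are **observed**, and the others are **hidden**. A **literal** is an atom, a negated atom or an inequality. Variables may repeat, so equalities are unnecessary.

**Definition 1 (Program Structure)** *A **program structure** $\mathbf P=(\mathbf R,\mathbf I,\mathbf C)$ consists of three finite sets.*

- *The **random part** $\mathbf R$ contains **certain clauses** $H\leftarrow L_1,\dots,L_k$ and **random clauses** $H:\_\leftarrow L_1,\dots,L_k$, where $H$ is a random atom.*
- *The **internal part** $\mathbf I$ is a stratified set of clauses with internal heads and without random predicates.*
- *The set $\mathbf C$ contains **integrity constraints** $\bot\leftarrow L_1,\dots,L_k$ without random predicates, and **order constraints** $(e,i,j)$, where $i,j$ are argument positions of an external predicate $e$.*

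*A choice $\pi$ of a probability in $[0,1]$ for each random clause gives a **program** $\mathbf P^\pi$.*

A finite, possibly empty structure for the external predicates is **ordered** if its domain admits a linear order with $a_i<a_j$ for all order constraints $(e,i,j)$ and facts $e(a_1,\dots,a_k)$. Thus order constraints declare relations to be jointly acyclic. An **external database** is an ordered structure that satisfies the integrity constraints once $\mathbf I$ has been evaluated.

The **ground graph** on an ordered structure has an edge from each random body atom to the head, for each instance of a clause in $\mathbf R$ whose external literals and inequalities hold. We call $\mathbf P$ **acyclic** if all these graphs are acyclic. This is somewhat stricter than in [RW], since internal literals and integrity constraints cannot be used to exclude cycles.

**Definition 2 (Semantics [RW22])** *Let $\mathbf P$ be acyclic and let $\mathcal E$ be an external database. Add a **noise atom** $u_{RC}(\bar X)$ to the body of each random clause $RC$, where $\bar X$ lists all its variables. The ground noise atoms are independent, and those of $RC$ are true with probability $\pi(RC)$. The **equations** of $\mathbf P$ on $\mathcal E$ say that a random ground atom is true exactly if it is the head of an instance with true body. They have a unique solution for each value of the noise atoms, which defines the distribution of $\mathbf P^\pi$ on $\mathcal E$.*

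The next definition adapts guarded negation [BCO12]. It refers to the clauses before noise atoms are added.

**Definition 3 (Guardedness)** *A set of variables of a clause is **covered** if it has at most one element or if all its members occur in one positive body atom. A program structure is **guarded** if*

1. *in each clause and integrity constraint, the variable sets of the head, of each negated atom and of each inequality are covered, and*
2. *in each random clause, the set of all variables is covered.*

**Example 2** *With order constraints placing parents before children, the structures of Example 1 are acyclic and guarded. The certain clause `q(X) :- h(X,Y), h(Y,Z), h(Z,X)` is guarded, but would not be as a random clause. The transitive closure `ancestor` in [RW] is not guarded, whereas their inheritance clause with `parent` in its place is.*

**Assumption 1** *Except in Corollary 2 and Theorem 4, the program structures $\mathbf P_1,\mathbf P_2$ are acyclic and guarded. They always share their external and observed predicates, internal part and constraints.*

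Their hidden predicates may be unrelated. Sharing the internal part costs nothing, as two internal parts can be renamed and united. Our algorithms take acyclicity as a promise.

## 3 Main Results

**Definition 4 (Equivalence)** *Two programs **agree** on an external database if they induce the same joint distribution of the observed ground atoms. They are **equivalent** if they agree on every external database. We write $\mathrm{Eq}(\mathbf P_1,\mathbf P_2)$ for the set of pairs $(\pi_1,\pi_2)$ such that $\mathbf P_1^{\pi_1}$ and $\mathbf P_2^{\pi_2}$ are equivalent.*

**Problem 1** *Given $\mathbf P_1$ and $\mathbf P_2$, determine $\mathrm{Eq}(\mathbf P_1,\mathbf P_2)$.*

**Example 3** *In Example 1, let $a_i$ be the base rate and $c_i$ the probability of heads in $\mathbf P_i$. The programs are equivalent exactly if $a_1=a_2$ and, in addition, $a_1\in\{0,1\}$ or $c_1=c_2=1/2$.*

**Theorem 1 (Decidability)** *Under Assumption 1, one can compute a quantifier-free formula over the ordered field $\mathbb R$ that defines $\mathrm{Eq}(\mathbf P_1,\mathbf P_2)$. Moreover:*

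a) *Equivalence of programs with rational probabilities is decidable.*

b) *It is decidable whether every program with structure $\mathbf P_1$ is equivalent to one with structure $\mathbf P_2$.*

c) *One can compute a number $N$ such that, for all $\pi_1,\pi_2$, agreement on the external databases with at most $N$ individuals implies equivalence.*

In [RW] the matching parameters may depend on the database. We can decide this variant for **connected** structures. In these, all predicates have positive arity, and the variables of each clause and integrity constraint form a non-empty connected graph under co-occurrence in positive body atoms.

**Corollary 1 (One Database Suffices)** *Suppose that $\mathbf P_1$ and $\mathbf P_2$ are also connected. One can compute an external database $\mathcal E^*$ on which agreement implies equivalence, for all parameters. It is decidable whether the two structures induce the same set of observed distributions on every external database.*

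Without recursion and negation, the certain clauses need no guards.

**Corollary 2 (Definite Programs)** *Theorem 1 also holds for non-recursive structures without negation, inequalities, internal part and constraints, provided that all head variables occur in the body and each random clause has an external body atom containing all its variables.*

We now construct the invariant behind these results, starting with a simplification.

**Proposition 1** *One can compute structures without internal part and integrity constraints that satisfy Assumption 1 and have the same set $\mathrm{Eq}$.*

We work with such structures from now on. Fix $r\geq1$ bounding, in both structures, all arities and the number of variables per clause.

**Definition 5 (Complex)** *Let $\Sigma$ be a finite partially ordered set of **types**. A **complex** is a finite set of typed **cells** in which each cell $c$ of type $\sigma$ has a **face** $c|\tau$ of type $\tau$ for each $\tau\leq\sigma$. We require $c|\sigma=c$ and $(c|\tau)|\tau'=c|\tau'$. Cells of the same type with the same proper faces are **parallel**. A **morphism** preserves types and faces.*

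*For a complex $A$ with real weights $w$ on its cells and any complex $K$, put*

$$Z_A(K):=\sum_{f:K\to A}\ \prod_{c\in K}w(f(c)).$$

**Definition 6 (Twins & Merging)** *A cell is **live** if all its faces, including itself, have non-zero weight. The **star** $\mathrm{st}(a)$ consists of the live cells having $a$ as a face. Distinct parallel live cells $a,a'$ of type $\sigma$ are **twins** if there is a type-preserving bijection $\varphi:\mathrm{st}(a)\to\mathrm{st}(a')$ that preserves the weights of all cells other than $a$ and satisfies*

$$\varphi(b)|\tau=\begin{cases}\varphi(b|\tau)&\text{if }\tau\geq\sigma,\\ b|\tau&\text{otherwise.}\end{cases}$$

*To **merge** them, add $w(a)$ to $w(a')$ and set $w(a)$ to zero. A **reduced form** is the complex of live cells left after merging until no twins remain.*

Each merge lowers the number of live cells, so reduced forms exist.

**Theorem 2 (Isomorphism)** *Two weighted complexes satisfy $Z_A=Z_{A'}$ if and only if their reduced forms are isomorphic by a weight-preserving map.*

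To obtain a weighted complex from a program, we first split its clauses, with noise atoms included. A **decomposition** of a clause is a rooted tree whose nodes $t$ carry **bags** $Y_t$ of its variables, subject to the following conditions:

- The root bag is the variable set of the head, and the other bags are pairwise distinct.
- The variables of each literal lie together in some bag.
- The nodes containing any given variable form a subtree.

A clause has finitely many decompositions. For each of them and each non-root node $t$, take an atom $B_t$ with a fresh **auxiliary** predicate whose arguments are the variables that $t$ shares with its parent. At the root, let $B_t$ be the head. The **split clause** of $t$ has variable set $Y_t$ and head $B_t$. Its body consists of the original body literals with variables in $Y_t$ and the atoms $B_s$ of the children of $t$.

Write $[n]=\{1,\dots,n\}$, and let $\langle\alpha\rangle$ be the set of arguments of an atom $\alpha$. The types in $\Sigma_n$ are the sets $J\subseteq[n]$ with $|J|\leq r$ and the **labels**. A label is an atom over $[n]$ that is observed, or that is external and satisfies the order constraints in the natural order of $[n]$. Sets are ordered by inclusion, and $J<\alpha$ if $J\subseteq\langle\alpha\rangle$.

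**Definition 7 (Signed Identifier)** *A noise atom of $RC$ has the **states** true and false, with weights $\pi(RC)$ and $1-\pi(RC)$. Every other atom has three states:*

| state | truth value | weight |
|---|---|---|
| on | true | $1$ |
| idle | true | $-1$ |
| off | false | $1$ |

*The **signed identifier** $\mathrm{SI}_n(\mathbf P^\pi)$ is the following weighted complex over $\Sigma_n$, with faces given by restriction.*

- *A cell of type $J$ assigns states to all atoms over $J$ such that every instance over $J$ of a split clause with true body has its head on. Its weight is the product of the state weights of the atoms with $\langle\alpha\rangle=J$.*
- *The cells of a label type $\alpha$ are copies of those cells of type $\langle\alpha\rangle$ in which $\alpha$ is on, if $\alpha$ is external, or true, if $\alpha$ is observed. They have weight $1$.*

**Example 4** *For a propositional program without external predicates and with one observed atom $q$, distinct live cells of type $\emptyset$ in $\mathrm{SI}_0$ are twins exactly if they agree on the truth of $q$. Merging them computes the probabilities of $q$ and $\neg q$.*

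**Definition 8 (Certificate)** *A **certificate** for $n$ consists of a sequence of merges in each of $\mathrm{SI}_n(\mathbf P_1^{\pi_1})$ and $\mathrm{SI}_n(\mathbf P_2^{\pi_2})$, recorded with their maps $\varphi$, and a weight-preserving isomorphism $\psi$ between the resulting complexes of live cells.*

*Its **restriction** to $S\subseteq[n]$ keeps the cells and merges whose types only involve numbers in $S$, and renumbers $S$ increasingly as $[|S|]$. It is **homogeneous** if subsets of equal size give equal restrictions.*

**Theorem 3 (Completeness of the Signed Identifier)** *For structures as in Proposition 1 and all parameters $\pi_1,\pi_2$, the following are equivalent:*

a) *The programs $\mathbf P_1^{\pi_1}$ and $\mathbf P_2^{\pi_2}$ are equivalent.*

b) *For every $n\geq 0$, their signed identifiers have isomorphic weighted reduced forms.*

c) *There is a homogeneous certificate for $n=3r$.*

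Finally, the guards on inequalities cannot be dropped.

**Theorem 4 (Undecidability)** *Equivalence is undecidable for programs as in Corollary 2 if certain clauses may contain inequalities. This holds even if all probabilities are $1/2$, all hidden predicates are unary, and a single propositional atom is observed.*

## 4 Conclusion

For acyclic guarded programs, the signed identifier characterizes equivalence in the presence of hidden predicates, and every equivalence has a finite certificate. For connected guarded structures, this decides the question of [RW] without faithfulness.

The procedure searches through all possible certificates, and we make no claim of efficiency. We leave open whether equivalence remains decidable for random clauses with unguarded joins, or for guarded programs with cyclic ground graphs under the least model semantics.

## Proof Appendix

*Proof of Proposition 1.* We let the database supply derivations of the internal atoms, and let the programs check them. Introduce an external predicate $dom$, and add $dom(X)$ to each clause and integrity constraint for each of its variables $X$.

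For each $\rho\in\mathbf I$, with variables $\bar X$, head $H$ and positive internal body atoms $B_1,\dots,B_k$, introduce an external atom $J_\rho=just_\rho(\bar X,T_0,\dots,T_k)$ with order constraints $T_i<T_0$ for $i\geq1$. Make the internal predicates hidden random predicates, and give each a copy, marked $+$, with one more argument. Replace $\rho$ by the certain clauses

$$H\leftarrow J_\rho,\qquad H^+(T_0)\leftarrow J_\rho,\qquad err\leftarrow J_\rho,\neg B_i^+(T_i),$$

$$err\leftarrow J_\rho,\overline L,\qquad err\leftarrow\mathrm{body}(\rho),\neg H.$$

Here $1\leq i\leq k$, and $\overline L$ ranges over the complements of the body literals of $\rho$, with equalities removed by substitution. Replace $\bot$ by $err$ in the integrity constraints. Finally, hide each observed predicate $o$ and observe instead $o'(\bar X)\leftarrow o(\bar X),\neg err$.

The new structures are guarded and acyclic. The value of $err$ depends only on the database. If it is true, both programs make all observed atoms false. If it is false, the internal atoms form a model of $\mathbf I$ on $dom$ in which every true atom has a well-founded derivation. By induction on the strata, this is the stratified model. The substructure on $dom$ is therefore an external database, and the new programs reproduce the old distributions on it.

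Conversely, every external database arises in this way: record the derivations of its internal atoms, using fresh individuals as stages. □

Next, we prove the isomorphism theorem.

**Lemma 1** *Merging twins and discarding cells that are not live leave $Z_A$ unchanged.*

*Proof.* Only morphisms into the live cells contribute to $Z_A(K)$. Let $a,a'$ be twins of type $\sigma$, and let $c\in K$ have type $\sigma$. Given such a morphism with $f(c)=a$, replace $f$ by $\varphi\circ f$ on the cells having $c$ as a face. This is a bijection onto those with $f(c)=a'$. It changes no other value of type $\sigma$ and no weight except at $c$. Summing over the two alternatives at each such $c$ gives the merged weights. □

*Proof of Theorem 2.* By Lemma 1, it suffices to show that $A\cong A'$ if $Z_A=Z_{A'}$ and neither complex has twins or zero weights.

Consider morphisms $f$ from a complex $K$ into $A$ or $A'$. For a complex $L\supseteq K$, the *relative weight* of an extension $g$ of $f$ to $L$ is $\prod_{c\in L\setminus K}w(g(c))$. Let $f\langle L\rangle$ be the total relative weight of all extensions. Write $f\sim f'$ if $f\langle L\rangle=f'\langle L\rangle$ for all $L\supseteq K$. By hypothesis, the two empty morphisms are related. We need two properties.

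**(A)** *If $f\sim f'$ and $h:L\to K$ is a morphism, then $fh\sim f'h$.*

Given $M\supseteq L$, attach the cells of $M\setminus L$ to $K$, replacing their faces in $L$ by the images under $h$. The resulting complex $M'$ satisfies $(fh)\langle M\rangle=f\langle M'\rangle$, and likewise for $f'$.

**(B)** *If $f\sim f'$ and $L\supseteq K$, then within each $\sim$-class of morphisms on $L$, the extensions of $f$ and those of $f'$ have the same total relative weight.*

The complexes $M\supseteq L$, up to isomorphism over $L$, form a monoid under gluing along $L$. Each function $M\mapsto g\langle M\rangle$ is a homomorphism from this monoid to $(\mathbb R,\cdot)$. The function $M\mapsto f\langle M\rangle$ is the linear combination of these homomorphisms with the relative weights as coefficients. Distinct monoid homomorphisms into a field are linearly independent by Dedekind's lemma, which gives (B).

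For $b\in A$, adjoin to $A$ a new cell $c$ parallel to $b$. The extensions of $\mathrm{id}_A$ to $A\cup\{c\}$ are the maps $h_x$ sending $c$ to a cell $x$ parallel to $b$. Call a type *rigid* if these maps are pairwise unrelated for every $b$ of that type.

**(C)** *Let $f\sim\mathrm{id}_A$ and let $b$ have rigid type. Then $f$ is injective on the cells parallel to $b$. If it maps them onto the cells parallel to $f(b)$, it preserves their weights.*

Indeed, $fh_x\sim h_x$ by (A), so the maps $fh_x$ are distinct. In the surjective case they are all the extensions of $f$, and (B) gives $w(f(x))=w(x)$.

We claim that every type is rigid. Otherwise choose a maximal non-rigid type $\sigma$ and distinct parallel cells $a,a'$ of this type with $h_a\sim h_{a'}$. We may assume $|\mathrm{st}(a')|\leq|\mathrm{st}(a)|$. Put $K=(A\setminus\mathrm{st}(a))\cup\{a\}$. Let $i:K\to A$ be the inclusion, and let $i'$ differ from it only by $i'(a)=a'$. Then $i\sim i'$ by (A).

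Suppose that $f\sim\mathrm{id}_A$ extends $i$ or $i'$. Then $f$ is injective on $\mathrm{st}(a)$, by induction on types. For if two cells of the star have the same image, their proper faces inside the star agree by induction, and those outside agree because $f$ fixes them. The cells are thus parallel, and (C) applies.

By cardinality, $f$ maps $\mathrm{st}(a)$ bijectively onto $\mathrm{st}(f(a))$. By the same comparison of faces, cells of the star with parallel images are parallel. So $f$ maps each class of parallel cells in $\mathrm{st}(a)\setminus\{a\}$ onto such a class, and preserves its weights by (C).

All these extensions $f$ therefore have the same non-zero relative weight. One of them, the identity, extends $i$. By (B), another extends $i'$, and it shows that $a,a'$ are twins. This contradiction proves the claim.

Finally, assume $|A'|\leq|A|$ by symmetry. The same induction shows that every $f\sim\mathrm{id}_A$, into $A$ or $A'$, is injective. It is then bijective, and weight-preserving by (C). The class of $\mathrm{id}_A$ thus has non-zero total weight among the morphisms $A\to A$. By (B) for the empty morphisms, it contains a morphism $A\to A'$, which is the required isomorphism. □

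We now evaluate programs on a complex $K$ over $\Sigma_n$. A **site** is a pair $(\alpha,c)$ of an atom over $[n]$ and a cell of type $\langle\alpha\rangle$. Given truth values for the sites, we evaluate $\alpha$ at a cell $c$ of larger type by reading $(\alpha,c|\langle\alpha\rangle)$. Such a truth assignment is a **solution** if it satisfies two conditions:

- **(S1)** An external site $(\alpha,c)$ is true exactly if $c$ is a face of a cell of type $\alpha$.
- **(S2)** A random or auxiliary site $(\alpha,c)$ is true exactly if it is **derived**. This means that some instance $\kappa:Y_t\to[n]$ of a split clause has head $\alpha$ and has a true body at a cell of type $\kappa(Y_t)$ with face $c$.

A solution is **accepting** if each observed site $(\alpha,c)$ is true whenever $c$ is a face of a cell of type $\alpha$. Its weight is the product of the weights of the values of its noise sites. We abbreviate $Z_{\mathrm{SI}_n(\mathbf P^\pi)}$ by $Z_\pi$.

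**Lemma 2** *The number $Z_\pi(K)$ is the total weight of the accepting solutions on $K$.*

*Proof.* A morphism into the signed identifier is an assignment of states to sites that meets the acceptance condition and in which certain sites are forced to be on. These are the derived sites and the external sites with a label. Which sites are forced depends only on truth values.

Fix the truth values and sum over the states of each non-noise site. A forced site contributes $1$ if true and $0$ if false. Any other site contributes $1-1=0$ if true and $1$ if false. Exactly the solutions survive. □

For a set $O$ of observed ground atoms, let $\Pr_{\mathcal E}(O)$ be the probability that all of them are true. These numbers determine the observed distribution by inclusion and exclusion.

**Lemma 3** *For each external database $\mathcal E$ and each $O$, there are $n$ and a complex $K$ over $\Sigma_n$ such that $Z_\pi(K)=\Pr_{\mathcal E}(O)$ for both programs.*

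*Proof.* Number the domain as $[n]$ in accordance with the order constraints. Take one cell for each set in $\Sigma_n$, each fact of $\mathcal E$ and each atom of $O$. Sites are then ground atoms. Eliminating the auxiliary atoms of any decomposition gives back the original clause, so (S2) reduces to the equations of the program. Now apply Lemma 2. □

For the converse we must simulate parallel cells in a database. For instance, two parallel cells labelled $parent(1,2)$ are the quotient, under rotation, of $p$ parents and $p$ children arranged in an alternating cycle. The next lemma generalizes this while controlling the matches of clause bodies.

**Lemma 4 (Covers by $p$-Groups)** *Let $K$ be a complex over $\Sigma_n$ with exactly one cell of type $\emptyset$, and let $p$ be prime. There are a finite set $D$, a map $\lambda:D\to[n]$, a finite $p$-group $G$ acting on $D$, and a family of subsets $B\subseteq D$, called **blocks**, with associated cells $[B]\in K$, such that:*

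i) *The empty set, singletons and subsets of blocks are blocks. The map $\lambda$ is injective on each block $B$, the cell $[B]$ has type $\lambda(B)$, and $[B']$ is a face of $[B]$ for $B'\subseteq B$.*

ii) *The group $G$ preserves $\lambda$, the blocks and their cells. It is transitive on the blocks with any given cell.*

iii) *If $[B]$ is a face of a cell $c$ whose type is a set, then $B$ lies in a block with cell $c$.*

iv) *For every $\theta:V\to D$ with $|V|\leq r$, there is a tree with distinct bags $Y_t\subseteq V$ and cells $c_t$ of type $\lambda\theta(Y_t)$ having the following properties. The nodes containing any given element form a subtree. The cells of adjacent nodes $s,t$ share their face of type $\lambda\theta(Y_s\cap Y_t)$. If $\theta(Y)$ is a block, then $Y$ lies in some bag, and $[\theta(Y)]$ is a face of $c_t$ whenever $Y\subseteq Y_t$.*

*Proof.* Let $\Gamma_0$ be the graph on the cells whose types are sets, joining each cell to its proper faces. It is connected. Let $\Gamma_{k+1}\to\Gamma_k$ be the connected covering belonging to the subgroup $[F,F]F^p$ of the fundamental group $F$ of $\Gamma_k$. This subgroup is characteristic and has finite $p$-power index. For $m=2^{r+1}+1$, the covering $\Gamma_m\to\Gamma_0$ is therefore regular, and its deck group $G$ is a finite $p$-group. The tower has the following property.

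$(*)$ *For vertices $x,x'$ of $\Gamma_{k+1}$, some path between their images in $\Gamma_k$ lies in the image of every connected subgraph containing $x$ and $x'$.*

Indeed, closed walks in $\Gamma_{k+1}$ project to the zero $1$-chain modulo $p$. All walks from $x$ to $x'$ thus project to the same chain $z$ over $\mathbb F_p$, and the support of $z$ lies in the image of each of them. The boundary of $z$ is the difference of the images of $x'$ and $x$. Its coefficients sum to zero on each component of the support, so these images coincide or lie in one component.

For a cell $v$ of type $\{i\}$, let $\Gamma[v]$ be the connected subgraph of $\Gamma_0$ induced by the cells with face $v$. Let $D$ consist of the components of the preimages of all these subgraphs in $\Gamma_m$, and let $\lambda$ send a component over $\Gamma[v]$ to $i$. A block is a set of components with a common vertex.

More generally, suppose that the images of the members of $B\subseteq D$ have a common vertex in some $\Gamma_k$ with $k\geq1$. If this vertex lies over the cell $c$, put $[B]=c|\lambda(B)$. This is independent of the choices. For two such vertices project to $\Gamma_1$, and $(*)$ joins the cells below them by a path inside all the relevant graphs $\Gamma[v]$. Along this path, the face of type $\lambda(B)$ exists and does not change.

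A cell has at most one face of each type $\{i\}$, so $\lambda$ is injective on blocks, and i) follows. If a common vertex of a block $B$ lies over $c\neq[B]$, lifting the edge from $c$ to $[B]$ gives a common vertex over $[B]$. This vertex determines $B$ among the blocks with cell $[B]$. As $G$ is transitive on each fibre, we obtain ii). Lifting an edge from $[B]$ to a larger cell gives iii).

For iv), let $U_y^k$ be the image of $\theta(y)$ in $\Gamma_k$. Let $\mathcal H_k$ consist of the sets $Y\subseteq V$ for which the graphs $U_y^k$, $y\in Y$, have a common vertex. Then $\mathcal H_1\supseteq\dots\supseteq\mathcal H_m$, and each family has between $1$ and $2^r$ members. Hence there is $k\geq1$ with

$$\mathcal H:=\mathcal H_k=\mathcal H_{k+1}=\mathcal H_{k+2}.$$

Join distinct $y,y'\in V$ if $\{y,y'\}\in\mathcal H$.

*Every clique of this graph belongs to $\mathcal H$.* Otherwise take a minimal counterexample $Y$, and distinct $a,b,c\in Y$. Choose vertices $x_a,x_b,x_c$ of $\Gamma_{k+2}$ witnessing that $Y\setminus\{a\}$, $Y\setminus\{b\}$ and $Y\setminus\{c\}$ belong to $\mathcal H$. By $(*)$, their images in $\Gamma_{k+1}$ are joined by paths $Q_{ab},Q_{ac},Q_{bc}$, where $Q_{ab}\subseteq U_y^{k+1}$ for all $y\in Y\setminus\{a,b\}$, and similarly for the others.

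Apply $(*)$ to the endpoints of $Q_{ab}$. We get a path in $\Gamma_k$ inside the images of both $Q_{ab}$ and $Q_{ac}\cup Q_{bc}$. It starts in the image of $Q_{ac}$ and ends in that of $Q_{bc}$, so one of its vertices lies in all three images. That vertex witnesses $Y\in\mathcal H_k$, a contradiction.

*The graph is chordal.* Suppose that $1,\dots,l$ is an induced cycle with $l\geq4$. Choose vertices in $U_1^{k+1}\cap U_2^{k+1}$ and $U_1^{k+1}\cap U_l^{k+1}$. By $(*)$, their images are joined by a path inside both $U_1^k$ and $U_2^k\cup\dots\cup U_l^k$. Since $U_1^k$ misses $U_3^k,\dots,U_{l-1}^k$, the path passes from $U_2^k$ to $U_l^k$ within their union. So these two graphs meet, giving a chord.

The maximal cliques of a chordal graph can be arranged in a tree in which those containing any given vertex form a subtree [Ga74]. Take them as bags and put $c_t=[\theta(Y_t)]$. Every $Y$ for which $\theta(Y)$ is a block belongs to $\mathcal H_m\subseteq\mathcal H$, and so lies in a bag. The conditions on faces hold because $[\,\cdot\,]$ does not depend on the chosen common vertex. □

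**Lemma 5 (Counting Modulo $p$)** *For $K$ and $p$ as in Lemma 4, there are an external database $\mathcal E$ and a set $O$ with the following property. For both program structures, the integer polynomials $\Pr_{\mathcal E}(O)$ and $Z_\pi(K)$ in the parameters take equal values at all arguments from $\mathbb F_p$.*

*Proof.* Call an atom $\alpha$ over $D$ a *block atom* if $\langle\alpha\rangle$ is a block. By i)–iii), the map $\alpha\mapsto(\lambda(\alpha),[\langle\alpha\rangle])$ identifies the $G$-orbits of block atoms with the sites of $K$.

Let $\mathcal E$ and $O$ consist of the external and observed block atoms $\alpha$, respectively, for which $[\langle\alpha\rangle]$ is a face of a cell of type $\lambda(\alpha)$. Both are $G$-invariant. Any linear order of $D$ along which $\lambda$ is non-decreasing shows that $\mathcal E$ is ordered.

Whatever the noise, every true random atom on $\mathcal E$ is a block atom. This follows by induction along the ground graph, since heads are covered. An instance of a random clause whose noise atom is not a block atom therefore has a false guard. Such noise atoms are irrelevant, and we set them to false.

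Let $\nu$ assign truth values to the sites, satisfying (S1) and, for auxiliary sites, (S2). Lift it to the block atoms, and make all other atoms false. We claim that *a random atom $\alpha$ is then the head of an instance with true body exactly if it is a block atom whose site is derived.*

Let $\theta$ be such an instance. Its positive body atoms are block atoms. By guardedness, the variable sets of its head and of each literal are thus mapped to blocks. Apply iv), and attach a root bag for the head to a bag containing its variables. This gives a decomposition. Under $\lambda\theta$, each literal with variables in $Y_t$ is true at $c_t$. For inequalities, this uses the injectivity of $\lambda$ on blocks. From the leaves upwards, all auxiliary heads are true, so the site of $\alpha$ is derived.

Conversely, let the site of a block atom $\alpha$ be derived. Unfolding (S2) yields a decomposition with maps $\kappa_t:Y_t\to[n]$ and cells $c_t$ at which the split bodies are true. Adjacent nodes agree on their shared variables and on the corresponding face. Start with the block $\langle\alpha\rangle$ at the root. At each child $t$, use iii) to extend the block of the shared variables to a block with cell $c_t$. Send $y\in Y_t$ to its member with $\lambda$-value $\kappa_t(y)$. By the subtree condition, this defines a single instance with head $\alpha$. Its body is true, since every literal lies in a bag. The claim follows.

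Now fix the noise sites of $K$. By the claim, solutions on $K$ correspond to those solutions of the equations on $\mathcal E$, with the lifted noise, that are invariant and false outside the block atoms. The unique solution on $\mathcal E$ has both properties. So there is exactly one solution on $K$, and it is accepting exactly if all of $O$ is true on $\mathcal E$.

Finally, $\Pr_{\mathcal E}(O)$ is the sum of the weights of the assignments to block noise atoms that make $O$ true. The group $G$ permutes these assignments and preserves their weights. Non-trivial orbits have size divisible by $p$, so only invariant assignments contribute over $\mathbb F_p$. In an invariant assignment, an orbit of noise atoms of weight $x$ contributes $x^{p^j}=x$. By Lemma 2, the remaining sum is $Z_\pi(K)$. □

*Proof of Theorem 3.* By Theorem 2, statement b) says that $Z_{\pi_1}=Z_{\pi_2}$ for every $n$, where $Z_{\pi_i}$ refers to $\mathbf P_i$. By Lemma 1, it also says that a certificate exists for every $n$.

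b) ⇒ a) This is Lemma 3.

a) ⇒ b) Suppose that $\delta:=Z_{\pi_1}(K)-Z_{\pi_2}(K)\neq0$. Every complex is a disjoint union of complexes with exactly one cell of type $\emptyset$, and $Z$ is multiplicative on disjoint unions. So we may assume that $K$ has exactly one such cell.

Cassels' theorem [Ca76] states that a finitely generated extension of $\mathbb Q$ embeds into $\mathbb Q_p$ for infinitely many primes $p$, in such a way that finitely many prescribed non-zero elements become units. Apply it to the field generated by the parameters, prescribing $\delta$ and the non-zero parameters. Reduction modulo $p$ gives a ring homomorphism $\mathbb Z[\pi_1,\pi_2]\to\mathbb F_p$ that does not annihilate $\delta$.

Take $\mathcal E$ and $O$ from Lemma 5. The difference of the two probabilities $\Pr_{\mathcal E}(O)$ has the same image as $\delta$. It is therefore non-zero, contradicting a).

For the remaining implications, define a **candidate** to be the data of a certificate without the requirement of correctness. For each identifier, it has a sequence of triples $(a,a',\varphi)$ with pairwise distinct first entries. Here $a,a'$ are distinct parallel cells, and $\varphi$ is a type-preserving partial injection defined only on types at or above theirs. It also has a type-preserving partial injection $\psi$ between the identifiers. There are finitely many candidates for each $n$, independently of the parameters.

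*A candidate is a certificate exactly if its restrictions to all sets of size at most $r$ are certificates.* Indeed, each correctness condition concerns the cells of one type $\tau$, their faces, and the weights of these faces at some moment. Those weights depend only on earlier merges of types at or below $\tau$, and $\tau$ involves at most $r$ numbers. In particular, all restrictions of certificates are certificates.

b) ⇒ c) Take a certificate for a large $n$, and colour each subset of size at most $3r$ by the restriction to it. The number of colours is independent of $n$. By Ramsey's theorem [Ra30], there is a set of size $3r$ whose subsets of equal size have equal colour. The restriction to this set is a homogeneous certificate.

c) ⇒ b) For $n\leq3r$, restrict the given certificate. For $n>3r$, copy it onto every subset of $[n]$ of size $3r$. By homogeneity, the copies agree on overlaps. They therefore consistently prescribe the merges, the maps $\varphi$ and $\psi$, and the relative order of any two merges in the same identifier. This order is transitive, because any three merges lie in one copy. We obtain a candidate whose small restrictions are certificates, and hence a certificate. □

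*Proof of Theorem 1.* Apply Proposition 1 and list the homogeneous candidates for $3r$. All weights, before and after merges, are integer polynomials in the parameters. That a given candidate is a certificate is thus a computable Boolean combination of polynomial equations. By Theorem 3, the disjunction over all candidates defines $\mathrm{Eq}(\mathbf P_1,\mathbf P_2)$ within the unit cube. This gives a). Since the first-order theory of the ordered field $\mathbb R$ is decidable [Ta51], it also gives b).

For c), agreement on the external databases of size at most $N$ is a computable finite system of polynomial equations. By Hilbert's basis theorem, its solution set equals $\mathrm{Eq}(\mathbf P_1,\mathbf P_2)$ for some $N$. We find such an $N$ by testing $N=0,1,\dots$ with Tarski's procedure. □

*Proof of Corollary 1.* On a disjoint union of external databases, every true atom has its arguments in one summand, and so does every instance with true body. This follows from connectedness, by induction on derivations. The union is therefore an external database, and its distribution restricts to that of each summand.

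Let $\mathcal E^*$ be the disjoint union of the external databases of size at most $N$, up to isomorphism. Agreement on $\mathcal E^*$ implies equivalence by Theorem 1c). Consequently, if on each database every $\pi_1$ is matched by some $\pi_2$, then a match on $\mathcal E^*$ works on all databases at once. It remains to apply Theorem 1b) in both directions. □

*Proof of Corollary 2.* Replace each random clause $H:\_\leftarrow\mathrm{body}$, with variables $\bar X$ and external guard $E$, by $g(\bar X):\_\leftarrow E$ and $H\leftarrow\mathrm{body},g(\bar X)$, where $g$ is fresh. Unfold the certain clauses until the observed predicates are defined directly from external predicates and the predicates $g$. Discard the other certain clauses.

Add a fresh external atom $ask_o(\bar X)$ to every clause with observed head $o(\bar X)$. The resulting structures are guarded, and they output the intersection of $o$ with $ask_o$. Since $ask_o$ may be the full relation, the set $\mathrm{Eq}$ is unchanged. □

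*Proof of Theorem 4.* It is undecidable whether a finite set $T$ of Wang tiles admits a tiling of some torus $(\mathbb Z/m)^2$ [GK72]. For $\varepsilon\in\{0,1\}$, let $S_\varepsilon$ consist of the tuples

$$s=(t,\rho,b_N,b_E,b_S,b_W)\in T\times\mathbb F_2^5\quad\text{with}\quad b_N+b_E+b_S+b_W=\varepsilon\rho.$$

Both sets have $16|T|$ elements. The program $\mathbf Q_\varepsilon$ has external predicates $node,h,v$ and a clause $s(X):\frac12\leftarrow node(X)$ for each $s\in S_\varepsilon$. Its only observed atom, $alarm$, is derived in the following cases:

1. One of $h,v$ is not a partial injection, or $h(X,Y),v(Y,Z),v(X,Y'),h(Y',Z'),Z\neq Z'$ holds.
2. We have $s(X),s'(X)$ for distinct $s,s'$.
3. We have $h(X,Y),s(X),s'(Y)$, where the tiles do not match horizontally or $b_E\neq b'_W$.
4. We have $v(X,Y),s(X),s'(Y)$, where the tiles do not match vertically or $b_N\neq b'_S$.

Each case is a finite set of certain clauses, and only the first needs inequalities. If it applies, the programs agree. Otherwise, up to a factor independent of $\varepsilon$, the probability of $\neg alarm$ counts the partial maps from the nodes to $S_\varepsilon$ that avoid cases 3 and 4.

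Fix the domain $W$ of such a map, matching tiles on $W$, and the values $\rho$. The remaining bits must solve a linear system $L_\varepsilon$ over $\mathbb F_2$. It has one equality for each edge within $W$ and one parity equation for each member of $W$. Since $L_0$ is the homogeneous system of $L_1$, the two have equally many solutions if $L_1$ is solvable, and otherwise $L_0$ has more. The programs are thus equivalent exactly if $L_1$ is solvable for all these choices on all such databases.

Each bit occurs in at most one equality. Suppose that a connected component of $W$ has a bit occurring in none. For any $x$ in that component, choose a simple path from $x$ to the owner of this bit. Setting this bit and both bits of each edge of the path to $1$ gives odd parity precisely at $x$. Summing these assignments over all $x$ with $\rho(x)=1$ solves $L_1$ on the component.

If a component has no such bit, then $h$ and $v$ are commuting permutations of it. For any member $x$, the tiles at $h^iv^j(x)$ then tile a torus. Hence the programs are equivalent if $T$ tiles no torus.

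Conversely, take a tiled torus as both the database and $W$, with $\rho=1$ at exactly one point. Adding all parity equations of $L_1$ gives $0=1$, so the programs are not equivalent. □
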